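\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathrm{R}_{\delta}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{NF-ULA for imaging inverse problems:\\
a short discrete-time proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin algorithms with learned priors are used to sample non-log-concave
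posteriors in Bayesian imaging. For the normalizing flow-based unadjusted
Langevin algorithm (NF-ULA), Cai, Tang, Mukherjee, Li, Sch\"onlieb and Zhang
proved geometric contraction, uniformly in the step size, and a non-asymptotic
bound on the bias. Their proof imports quantitative ergodic theorems for both
the chain and the Langevin diffusion. We give a short, self-contained proof of
both results that uses no ergodic theorem and no stochastic calculus.
Contraction follows because one step of the algorithm shrinks an explicit
modulus of continuity, the sum of a linear function and an error function. The
bias bound follows by comparing that step with one step of a Gibbs sampler. The
proof needs fewer hypotheses than the original and covers a larger range of step
sizes.
\end{abstract}

\section{Introduction}

An imaging inverse problem asks for an image $x\in\R^d$ given a noisy and
indirect observation $y$. In the Bayesian approach one samples the posterior
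distribution of $x$, and the unadjusted Langevin algorithm (ULA) \cite{RT} is a
common tool for this. Laumont et al.\ \cite{PnP} combined ULA with a prior given
by a denoiser. Cai et al.\ \cite{NFULA} introduced NF-ULA, in which the prior is
the density of a normalizing flow. In both algorithms the potential is
non-convex, and a penalty on the distance to a compact convex set $C$ keeps the
chain stable.

The main theoretical result of \cite{NFULA} has two parts. Theorem~3.11 there
says that the chain forgets its starting point geometrically fast, in a weighted
total variation norm and in the Wasserstein-1 distance, with constants that do
not depend on the step size. Theorem~3.12 gives an invariant measure and bounds
the distance from the $k$-th iterate to the posterior. The proofs follow
\cite{PnP}. The first part is deduced from the theory of De~Bortoli and Durmus
\cite{DBD}, which combines minorization and Foster--Lyapunov conditions for an
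iterated coupling kernel. The second part passes through the Langevin diffusion.
It uses the existence of strong solutions, a second ergodic theorem from
\cite{DBD}, the identification of the invariant law \cite{RT}, moment bounds for
the diffusion \cite{MMS}, and a Girsanov-type comparison from the supplement
to~\cite{PnP}.

There are other routes to contraction for drifts that are dissipative only at
large distances. Eberle \cite{Eberle} combined reflection coupling \cite{LR}
with a concave function of the distance. Eberle and Majka \cite{EM} carried this
over to Euler schemes, and theirs is the approach closest to ours. They estimate
the fluctuations and the meeting probability of the coupled pair, and construct
one metric for the Wasserstein distance and another for total variation. Their
admissible step size \cite[Theorems~2.10 and~2.12]{EM} tends to zero as the
non-dissipative region grows, whereas the range in \cite{NFULA} does not depend
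on $C$. Durmus et al.\ \cite{Sticky} dominate the coupled distance by a sticky
chain on the half-line and study the ergodicity of that chain. Recently, Lu
\cite{Lu} obtained contraction of the diffusion in all Wasserstein distances
from uniform log-Sobolev inequalities. The bias is usually bounded by Girsanov's
theorem \cite{Dalalyan}, or by a Fokker--Planck interpolation together with a
log-Sobolev inequality for the target \cite{VW}.

Our proof is assembled from known ideas. Lemma~\ref{lem:reflection} is the dual
form of the reflection coupling of two Gaussians used in \cite{DM,EM}. We phrase
it with moduli of continuity and their odd extensions, as is done for heat
equations in \cite{AC,ACh}. Durmus and Moulines \cite[Sec.~6]{DM} used the
stability of error functions under this coupling to bound total variation
distances, and our smoothing step is a version of their bound. Concave profiles
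whose derivative contains a Gaussian factor occur in \cite{Eberle}. The Gibbs
sampler that we use is the proximal sampler of Lee, Shen and Tian \cite{LST},
and Liang and Chen \cite{LC} observed that ULA is a linearization of it.
Finally, the bias can be bounded using the ergodicity of the inexact chain
alone, by starting that chain at the target; see Durmus and Eberle \cite{DE} and
the references there.

\subsection{Our contributions}
We reprove both theorems of \cite{NFULA} in full, without using any result of
that paper.
\begin{enumerate}
\item We take $\phi(r)=r+\beta\operatorname{erf}(r/\sqrt{2\lambda})$ as the
contracting profile. The noise acts on each of its two terms by an exact
formula. No fluctuation estimate, Taylor remainder or minorization argument is
then needed, and the same profile serves both distances.
\item We bound the discretization error by writing the algorithm as a Gibbs
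sampler whose second half-step is linearized at the previous iterate. The
diffusion, and every result about it listed above, drops out of the proof.
\item The resulting statements are slightly stronger. Boundedness of the prior
and the likelihood, the contractivity assumption on the likelihood, and the
condition $0\in C$ are not needed. The step size may be larger, and the
discretization term does not depend on the starting point.
\end{enumerate}

Sec.~\ref{sec:background} recalls the algorithm and introduces the moduli that
we use. Sec.~\ref{sec:theory} states the estimates and the two theorems, and
Sec.~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{Mathematical background and the method of proof}\label{sec:background}

\subsection{ULA with a normalizing flow prior}
Fix an observation $y$, a likelihood $p(y|\cdot)$, a learned prior $q_\theta$,
parameters $\alpha,\lambda>0$, and a nonempty compact convex set $C\subset\R^d$
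of diameter $D$. Let $\Pi_C$ be the projection onto $C$. The target is the
probability measure $\pi_\lambda$ with density proportional to $e^{-U}$, where
\[
U(x)=-\log p(y|x)-\alpha\log q_\theta(x)+\frac{\|x-\Pi_C(x)\|^2}{2\lambda}.
\]
With $b=-\nabla U$ and i.i.d.\ $Z_k\sim\mathcal N(0,I)$, NF-ULA is the chain
\begin{equation}\label{eq:chain}
X_{k+1}=S(X_k)+\sqrt{2\delta}\,Z_{k+1},\qquad S(x)=x+\delta b(x).
\end{equation}
Its Markov kernel is denoted by $\Rd$. We make a single assumption.

\begin{assumption}\label{ass}
The functions $p(y|\cdot)$ and $q_\theta$ are positive and differentiable. The
gradients $\nabla\log p(y|\cdot)$ and $\nabla\log q_\theta$ are Lipschitz with
constants $\mathrm L_y$ and $\mathrm L$, and
$2\lambda(\mathrm L_y+\alpha\mathrm L)\le1$.
\end{assumption}

Assumption~\ref{ass} is in force throughout, the step size satisfies
$0<\delta\le\lambda/4$, and we write
\[
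h=\delta/\lambda\in(0,1/4],\qquad \Lambda=\mathrm L_y+\alpha\mathrm L+1/\lambda .
\]

\noindent\textbf{Remark}: The theorems of \cite{NFULA} assume in addition that
$p(y|\cdot)$ and $q_\theta$ are bounded, and that $-\log p(y|\cdot)$ is
$\mathrm m_y$-convex for some $\mathrm m_y\in\R$ with
$2\lambda(\mathrm L_y+\alpha\mathrm L-\min(\mathrm m_y,0))\le1$. They concern
$\delta\le\bar\delta=1/(6\Lambda)$, and $\bar\delta\le\lambda/6$. Their setting
is therefore contained in ours.

\subsection{The deterministic step}
Recall that $\Pi_C$ and $\mathrm{Id}-\Pi_C$ are $1$-Lipschitz, and that the
gradient of $\frac12\|x-\Pi_C(x)\|^2$ is $x-\Pi_C(x)$ \cite{BC}. Hence $b$ is
$\Lambda$-Lipschitz, and
\[
b=\frac{F-\mathrm{Id}}{\lambda},\qquad S=(1-h)\,\mathrm{Id}+hF,\qquad
F:=\Pi_C+\lambda\nabla\log p(y|\cdot)+\lambda\alpha\nabla\log q_\theta .
\]
For two points $x_1,x_2$ we always write
\[
r=\|x_1-x_2\|,\qquad \hat r=\|S(x_1)-S(x_2)\| .
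\]
Assumption~\ref{ass} gives $\|F(x_1)-F(x_2)\|\le\min(r,D)+r/2$. It follows that
\begin{equation}\label{eq:growth}
\|F(x)\|\le\|x\|/2+K,\qquad K:=D+\|F(0)\|,
\end{equation}
and that
\begin{equation}\label{eq:drift}
\hat r\le r-h\big(r/2-\min(r,D)\big)\le(1+h/2)\,r .
\end{equation}

\subsection{Error functions as moduli of continuity}
Let $\omega:\R\to\R$ be odd, nondecreasing and of at most linear growth. We say
that a Borel function $f:\R^d\to\R$ \emph{has modulus} $\omega$ if
$|f(x_1)-f(x_2)|\le\omega(r)$ for all $x_1,x_2$. Our method is to follow the
modulus of $\Rd^kf$ as $k$ grows.

Let $\xi\sim\mathcal N(0,1)$, and for $s\ge0$ set
$\Psi_s(u)=\E\sgn(u+\sqrt s\,\xi)$. Thus $\Psi_0=\sgn$ and
$\Psi_s(u)=\operatorname{erf}(u/\sqrt{2s})$ for $s>0$. On $u\ge0$, the function
$\Psi_s(u)$ is concave in $u$ and nonincreasing in $s$. By the definition, for
$t\ge0$ and $c>0$,
\begin{equation}\label{eq:erf}
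\E\Psi_s(u+\sqrt t\,\xi)=\Psi_{s+t}(u),\qquad \Psi_s(cu)=\Psi_{s/c^2}(u).
\end{equation}
So adding noise and stretching distances both act on the single number $s$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notations and classical facts}\label{sec:notations}
Let $V(x)=1+\|x\|^2$. For probability measures $\mu,\nu$ put
$\|\mu-\nu\|_V=\sup_{|f|\le V}|\mu(f)-\nu(f)|$, and define $\|\mu-\nu\|_{\TV}$
in the same way with $|f|\le1$. We write $\dirac_x$ for a Dirac mass,
$\mathbf W_1$ for the Wasserstein-1 distance, and
$\KL(\mu,\nu)=\int\log(\mathrm d\mu/\mathrm d\nu)\dd\mu$ for the relative
entropy, which is $+\infty$ unless $\mu\ll\nu$. We quote three textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Kantorovich--Rubinstein duality} \cite{Villani}. For measures
with finite first moments, $\mathbf W_1(\mu,\nu)$ is the supremum of
$|\mu(f)-\nu(f)|$ over $1$-Lipschitz $f$.
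\item[(F2)] \emph{Chain rule} \cite{DupuisEllis}. For joint laws
$P=\mu(\mathrm du)P_u(\mathrm dv)$ and $Q=\nu(\mathrm du)Q_u(\mathrm dv)$ on a
product of Euclidean spaces,
$\KL(P,Q)=\KL(\mu,\nu)+\int\KL(P_u,Q_u)\,\mu(\mathrm du)$. In particular,
passing to a marginal does not increase $\KL$.
\item[(F3)] \emph{Gaussian log-Sobolev inequality} \cite{Gross}. If
$\gamma=\mathcal N(m,\delta I)$ and the probability measure $\nu$ has a positive
$\mathrm C^1$ density $g$ with respect to $\gamma$, then
$\KL(\nu,\gamma)\le\frac\delta2\int\|\nabla\log g\|^2\dd\nu$.
\end{enumerate}
For $\delta\le\bar\delta$, (F3) only improves a constant and can be avoided; see
the remark in Appendix~\ref{app:entropy}. The next lemma is a standard weighted
Pinsker-type inequality (compare \cite{BV}).

\begin{lemma}\label{lem:weighted}
For probability measures $\mu,\nu$ that integrate $V^2$,
\[
\|\mu-\nu\|_V^2\le2\big(\mu(V^2)+\nu(V^2)\big)
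\min\big\{\|\mu-\nu\|_{\TV},\ \KL(\mu,\nu)\big\}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:weighted}.
\end{proof}

\subsection{Moments of the posterior and of the chain}

\begin{lemma}\label{lem:moments}
The measure $\pi_\lambda$ is well defined and $\pi_\lambda(V^2)<\infty$. There
is a constant $M$, independent of $\delta$, such that $\Rd^kV^2\le MV^2$ for all
$k\ge0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:moments}.
\end{proof}

\subsection{Convergence of NF-ULA}
A reflection reduces one step of the chain to a one-dimensional Gaussian
average.

\begin{lemma}\label{lem:reflection}
If $f$ has modulus $\omega$, then
$|\Rd f(x_1)-\Rd f(x_2)|\le\E\,\omega(\hat r+\sqrt{8\delta}\,\xi)$ for all
$x_1,x_2\in\R^d$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:reflection}.
\end{proof}

Define the following quantities, none of which depends on $\delta$:
\[
\beta=\frac1{\Psi_\lambda'(4D)},\qquad \phi(u)=u+\beta\Psi_\lambda(u),\qquad
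A=\phi'(0)=1+e^{8D^2/\lambda},\qquad \kappa=\frac1{4\lambda A}.
\]
By concavity, $r\le\phi(r)\le Ar$ for $r\ge0$. At distances above $4D$ the drift
shrinks the linear term of $\phi$. At smaller distances the noise shrinks the
error function by more than the drift can add.

\begin{proposition}\label{prop:modulus}
\textup{(i)} If $0\le s\le\lambda$ and $f$ has modulus $\Psi_s$, then $\Rd f$
has modulus $\Psi_{s+4\delta}$.

\noindent\textup{(ii)} If $f$ has modulus $\phi$, then $\Rd f$ has modulus
$e^{-\kappa\delta}\phi$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:modulus}.
\end{proof}

Part (ii) controls Lipschitz test functions, and part (i) turns bounded test
functions into Lipschitz ones. This gives the first theorem, which contains
\cite[Theorem~3.11]{NFULA}.

\begin{theorem}\label{thm:contraction}
Under Assumption~\ref{ass} there are $A_1\ge0$ and $\rho_1\in(0,1)$ such that,
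for all $\delta\in(0,\lambda/4]$, $x_1,x_2\in\R^d$ and $k\ge0$,
\begin{align}
\|\dirac_{x_1}\Rd^k-\dirac_{x_2}\Rd^k\|_V
&\le A_1\rho_1^{k\delta}\big(V^2(x_1)+V^2(x_2)\big),\label{eq:thmV}\\
\mathbf W_1(\dirac_{x_1}\Rd^k,\dirac_{x_2}\Rd^k)
&\le A_1\rho_1^{k\delta}\|x_1-x_2\|.\label{eq:thmW}
\end{align}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:contraction}.
\end{proof}

In view of \eqref{eq:thmV}, it is enough to bound the bias of the chain started
at $\pi_\lambda$.

\begin{proposition}\label{prop:entropy}
For all $k\ge0$, $\KL(\pi_\lambda,\pi_\lambda\Rd^k)\le2\Lambda^2\delta^2kd$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:entropy}.
\end{proof}

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{ass}, $\Rd$ has a unique invariant probability measure
$\pi_{\delta,\lambda}$ for each $\delta\in(0,\lambda/4]$. There are
$B_1,B_2\ge0$ such that, for all such $\delta$, all $x\in\R^d$ and all $k\ge0$,
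\[
\|\dirac_x\Rd^k-\pi_\lambda\|_V\le
B_1\rho_1^{k\delta}V^2(x)+B_2\sqrt{\delta^2kd}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:bias}.
\end{proof}

\noindent\textbf{Remark}: In \cite[Theorem~3.12]{NFULA} the last term is
$B_2V(x)\sqrt{\delta^2k(d+B_3\delta/3)}$ for some $B_3\ge0$. Since $V\ge1$,
Theorem~\ref{thm:bias} implies that statement, with $B_3=0$.

\section{Conclusion and Outlook}\label{sec:conclusion}
The convergence theory of NF-ULA reduces to two one-step inequalities, one for a
modulus of continuity and one for the relative entropy. We have not optimized
the constants. The rate $\kappa$ has no explicit dependence on $d$, but it is
exponentially small in $D^2/\lambda$, and \cite{DBD,EM} study such rates more
closely and for more general drifts. Like the theorems of \cite{NFULA}, ours
take the Lipschitz continuity of the two gradients as a hypothesis. They do not
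cover Poisson likelihoods, or flows for which this hypothesis fails.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}
Let $u,v$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$, and let
$H=\int(\sqrt u-\sqrt v)^2$. By Cauchy--Schwarz,
\[
\Big(\int V|u-v|\Big)^2\le H\int V^2(\sqrt u+\sqrt v)^2
\le2H\big(\mu(V^2)+\nu(V^2)\big).
\]
Moreover $H\le\int|u-v|=\|\mu-\nu\|_{\TV}$, and $-\log t\ge2(1-\sqrt t)$ gives
$\KL(\mu,\nu)\ge2-2\int\sqrt{uv}=H$. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
By \eqref{eq:growth}, $\lambda\langle b(tx),x\rangle\le K\|x\|-t\|x\|^2/2$ for
$t\in[0,1]$. Integrating in $t$ gives
$U(x)\ge U(0)+(\|x\|^2/4-K\|x\|)/\lambda$, so $V^2e^{-U}$ is integrable.

Start \eqref{eq:chain} at $X_0=x$. Since $S=(1-h)\,\mathrm{Id}+hF$,
\[
X_j=(1-h)^jx+\sum_{i<j}h(1-h)^{j-1-i}F(X_i)
+\sqrt{2\delta}\sum_{i<j}(1-h)^{j-1-i}Z_{i+1}.
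\]
The weights in the first sum add up to at most $1$. The last term is a centered
isotropic Gaussian with variance at most $2\delta/h=2\lambda$ per coordinate, so
its $L^4$ norm is at most $2\sqrt{\lambda d}$. The number
$m_k=\max_{j\le k}(\E\|X_j\|^4)^{1/4}$ is finite by \eqref{eq:growth}, and
Minkowski's inequality gives
\[
m_k\le\|x\|+m_k/2+K+2\sqrt{\lambda d}.
\]
Hence $m_k\le2\|x\|+2K+4\sqrt{\lambda d}$. Therefore
$\Rd^kV^2(x)\le(1+m_k^2)^2\le MV^2(x)$, with $M$ depending only on $K$ and
$\lambda d$. \qed

\subsection{Proof of Lemma~\ref{lem:reflection}}\label{app:reflection}
Choose Euclidean coordinates in which $S(x_1)=\frac{\hat r}2e_1$ and
$S(x_2)=-\frac{\hat r}2e_1$. Let $g_\pm$ be the density of
$\mathcal N(\pm\frac{\hat r}2e_1,2\delta I)$. The reflection
$z\mapsto z^*=z-2z_1e_1$ exchanges $g_+$ and $g_-$, and
$z_1(g_+-g_-)(z)\ge0$. Since $\|z-z^*\|=2|z_1|$ and $\omega$ is odd,
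\begin{align*}
|\Rd f(x_1)-\Rd f(x_2)|
&=\frac12\Big|\int\big(f(z)-f(z^*)\big)(g_+-g_-)(z)\dd z\Big|\\
&\le\frac12\int\omega(2z_1)(g_+-g_-)(z)\dd z=\int\omega(2z_1)g_+(z)\dd z .
\end{align*}
Under $g_+$, the variable $2z_1$ has law $\mathcal N(\hat r,8\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:modulus}}\label{app:modulus}
(i) As $s+4\delta\le2\lambda$ and $(1+h/2)^2\le1+2h$, we have
$(s+4\delta)(1+h/2)^2\le s+8\delta$. By \eqref{eq:drift} and \eqref{eq:erf},
\begin{equation}\label{eq:gain}
\E\Psi_s(\hat r+\sqrt{8\delta}\,\xi)=\Psi_{s+8\delta}(\hat r)
\le\Psi_{s+8\delta}\big((1+h/2)r\big)\le\Psi_{s+4\delta}(r).
\end{equation}
Now apply Lemma~\ref{lem:reflection}.

(ii) Since $h\le1/4$, we have $(1-h)^2(1+4h)\ge(1-2h)(1+4h)\ge1$. By
\eqref{eq:erf} and concavity,
\[
\Psi_{\lambda+4\delta}(r)=\Psi_\lambda\big(r/\sqrt{1+4h}\big)
\le\Psi_\lambda\big((1-h)r\big)\le\Psi_\lambda(r)-hr\Psi_\lambda'(r).
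\]
Combining this with Lemma~\ref{lem:reflection}, \eqref{eq:gain} for $s=\lambda$,
and \eqref{eq:drift}, we get
\[
|\Rd f(x_1)-\Rd f(x_2)|\le\hat r+\beta\Psi_{\lambda+4\delta}(r)
\le\phi(r)-h\big[r/2-\min(r,D)+\beta r\Psi_\lambda'(r)\big].
\]
If $r\ge4D$, then $\min(r,D)\le r/4$. If $r\le4D$, then
$\beta\Psi_\lambda'(r)\ge1$. In both cases the bracket is at least
$r/4\ge\phi(r)/(4A)$. The right-hand side is thus at most
$(1-\kappa\delta)\phi(r)\le e^{-\kappa\delta}\phi(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:contraction}}\label{app:contraction}
A $1$-Lipschitz function has modulus $\phi$. By
Proposition~\ref{prop:modulus}(ii) and (F1),
\[
\mathbf W_1(\dirac_{x_1}\Rd^k,\dirac_{x_2}\Rd^k)
\le e^{-\kappa k\delta}\phi(r)\le Ae^{-\kappa k\delta}r .
\]

Now let $|f|\le1$, so that $f$ has modulus $2\Psi_0$, and let
$n=\lceil\lambda/(4\delta)\rceil$. Apply Proposition~\ref{prop:modulus}(i) with
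$s=0,4\delta,\dots,4(n-1)\delta$. It shows that $\Rd^nf$ has modulus
$2\Psi_{4n\delta}$, which is at most $2\Psi_\lambda\le(2/\beta)\phi$ on
$[0,\infty)$. Use part (ii) if $k\ge n$, and the trivial bound $2$ if $k<n$.
This gives, for all $k\ge0$,
\[
\|\dirac_{x_1}\Rd^k-\dirac_{x_2}\Rd^k\|_{\TV}
\le2e^{-\kappa(k-n)\delta}(1+Ar/\beta)
\le A_0e^{-\kappa k\delta}\big(V^2(x_1)+V^2(x_2)\big),
\]
where $A_0=2e^{\kappa\lambda}(1+A/\beta)$. Here we used $n\delta\le\lambda$ and
$\max(1,r)\le V^2(x_1)+V^2(x_2)$. By Lemmas~\ref{lem:weighted}
and~\ref{lem:moments},
\[
\|\dirac_{x_1}\Rd^k-\dirac_{x_2}\Rd^k\|_V^2
\le2MA_0\,e^{-\kappa k\delta}\big(V^2(x_1)+V^2(x_2)\big)^2 .
\]
So \eqref{eq:thmV} and \eqref{eq:thmW} hold with $\rho_1=e^{-\kappa/2}$ and
$A_1=\max(A,\sqrt{2MA_0})$. \qed

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}
For $x,w\in\R^d$ define the probability measures
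\[
\nu_w(\mathrm dz)\propto e^{-U(z)-\|z-w\|^2/(2\delta)}\dd z,\qquad
\gamma_{x,w}=\mathcal N\big(w+\delta b(x),\delta I\big).
\]
Given a probability measure $\mu$, consider two laws for a triple $(X,W,X')$,
whose entries are drawn in this order:
\[
\begin{array}{llll}
P:&X\sim\pi_\lambda,&W\sim\mathcal N(X,\delta I),&X'\sim\nu_W;\\[2pt]
Q:&X\sim\mu,&W\sim\mathcal N(X,\delta I),&X'\sim\gamma_{X,W}.
\end{array}
\]
Under $Q$ the two Gaussian noises add up, so $X'\sim\mu\Rd$. Under $P$, Bayes'
formula shows that $\nu_W$ is the conditional law of $X$ given $W$. Hence
$(X',W)$ has the same law as $(X,W)$. In particular $X'\sim\pi_\lambda$ and
$\E_P\|X'-X\|^2\le4\E_P\|X-W\|^2=4\delta d$.

The gradient of $\log(\mathrm d\nu_w/\mathrm d\gamma_{x,w})$ at $z$ is
$b(z)-b(x)$. By (F3),
\begin{equation}\label{eq:onestep}
\E_P\KL(\nu_W,\gamma_{X,W})\le\frac\delta2\,\E_P\|b(X')-b(X)\|^2
\le2\Lambda^2\delta^2d .
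\end{equation}
The middle steps of $P$ and $Q$ coincide, so (F2) yields
\[
\KL(\pi_\lambda,\mu\Rd)\le\KL(P,Q)
=\KL(\pi_\lambda,\mu)+\E_P\KL(\nu_W,\gamma_{X,W})
\le\KL(\pi_\lambda,\mu)+2\Lambda^2\delta^2d .
\]
Iterating from $\mu=\pi_\lambda$ proves the claim. \qed

\medskip
\noindent\textbf{Remark}: For $\delta\le\bar\delta=1/(6\Lambda)$ one can do
without (F3), at the price of a larger constant. Let
$\varepsilon(x,z)=U(z)-U(x)+\langle b(x),z-x\rangle$ and $J(t)=e^t-1-t$. The
density $\mathrm d\gamma_{x,w}/\mathrm d\nu_w$ is proportional to
$e^{\varepsilon(x,\cdot)}$, so
\[
\KL(\nu_w,\gamma_{x,w})=\log\nu_w(e^{\varepsilon})-\nu_w(\varepsilon)
\le\nu_w\big(J(|\varepsilon|)\big).
\]
Also
$|\varepsilon(X,X')|\le\frac\Lambda2\|X'-X\|^2\le\Lambda(\|X-W\|^2+\|X'-W\|^2)$.
On $[0,\infty)$ the function $J$ is convex and increasing, and
$J(ct)\le c^2e^t$ for $0\le c\le1$. The left side of \eqref{eq:onestep} is
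therefore at most
\[
\E J(2\Lambda\delta\|Z_1\|^2)\le(6\Lambda\delta)^2\,\E e^{\|Z_1\|^2/3}
=36\cdot3^{d/2}\Lambda^2\delta^2 .
\]
Using this bound below changes only the value of $B_2$.

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
Let $\nu$ be a probability measure with $\nu(V^2)<\infty$. Integrating
\eqref{eq:thmV} in $x_2$ gives
\begin{equation}\label{eq:integrated}
\|\dirac_x\Rd^k-\nu\Rd^k\|_V\le A_1\rho_1^{k\delta}\big(V^2(x)+\nu(V^2)\big).
\end{equation}
Take $x=0$ and $\nu=\dirac_0\Rd^j$, for which $\nu(V^2)\le M$ whatever $j$ is.
Then \eqref{eq:integrated} shows that $(\dirac_0\Rd^k)_k$ is Cauchy in total
variation. Its limit $\pi_{\delta,\lambda}$ is invariant, because $\Rd$ does not
increase total variation distances. By \eqref{eq:thmV},
$\Rd^kf\to\pi_{\delta,\lambda}(f)$ pointwise for every bounded $f$. By dominated
convergence, every invariant probability measure equals $\pi_{\delta,\lambda}$.

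Finally, Lemmas~\ref{lem:weighted} and~\ref{lem:moments} and
Proposition~\ref{prop:entropy} give
\[
\|\pi_\lambda\Rd^k-\pi_\lambda\|_V^2
\le2(1+M)\,\pi_\lambda(V^2)\cdot2\Lambda^2\delta^2kd .
\]
Combine this with \eqref{eq:integrated} for $\nu=\pi_\lambda$ by the triangle
inequality. The theorem follows with $B_1=A_1\big(1+\pi_\lambda(V^2)\big)$ and
$B_2=2\Lambda\sqrt{(1+M)\,\pi_\lambda(V^2)}$. \qed

\end{document}
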